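# Moral hazard with coalitions: on the optimality of hierarchies under a common shock

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a continuous-time Principal/multi-Agents problem in which any group of at most $k$ Agents may call on a Planner to coordinate its efforts, without side payments. Efforts are unconstrained, the drift is smooth, costs are smooth and strictly convex, and utilities are separable or exponential. For contracts with exponential moments, we show that a Nash equilibrium resists all these groups only if the directed graph recording who is exposed to whose effort has no cycle of length at most $k$. The converse holds when the drift is affine in the efforts. Our main result concerns a risk-neutral Principal and $N$ Agents with the same exponential utility and the same regular cost, whose outputs share one Gaussian shock with loadings bounded away from zero and infinity. If $k\ge\log_2N+C\ln\ln N$, every optimal contract is a hierarchy: the Agents are ranked, and each is compared with all his predecessors and with nobody else. If $k\le\log_2N-C$, no hierarchy is optimal. The cost of resisting coalitions is asymptotically $\min\{\ln N,k\ln2\}$ times the risk premium of a single Agent.

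## 1 Introduction

In 1983, Medicare began to reimburse American hospitals on the basis of the costs of comparable hospitals. This is the leading example in Shleifer's theory of yardstick competition [21]. When several producers suffer the same shock, comparing them removes that shock from their pay. The weakness of the scheme is also well known: two producers who are compared with each other can both gain by agreeing to work less. This raises two questions.

a. Which contracts leave no group of at most $k$ Agents with a reason to coordinate?

b. Which of these contracts is best for the Principal, and what does the restriction cost her?

The benefit of comparing Agents was established by Holmström [11] and Mookherjee [19]. In continuous time, the methods of Holmström and Milgrom [12], Sannikov [20] and Cvitanić, Possamaï and Touzi [4] were extended to Agents who play a Nash equilibrium by Élie and Possamaï [7]; see also [10]. At the other extreme, Holmström and Milgrom [13] and Itoh [17] let the Agents act as one coalition, and Djete [5] studies many cooperating Agents in continuous time. The survey [9] compares competition and cooperation.

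Our starting point is the work of Mastrolia [18], who adds a Planner imposing Pareto optimal efforts on the Agents, and asks when a Nash equilibrium is Pareto optimal. He treats this question in a linear-quadratic example with two Agents, by comparing the efforts induced by the optimal contracts with and without the Planner. Here we fix one contract and let every group of at most $k$ Agents decide whether to call on a Planner. The equilibria that survive are Aumann's strong equilibria [2], restricted to coalitions of size at most $k$.

To answer a., we attach to each equilibrium a deterministic directed graph, with an arc $i\to j$ when Agent $i$ is exposed to the effort of Agent $j$. With unconstrained efforts and smooth data, a cycle of length at most $k$ always yields a profitable coalition. With an affine drift and strictly convex costs, such cycles are the only obstruction (Theorem 3.1). The first-order argument is in the spirit of Dubey [6], and the link between cycles of externalities and Pareto improvements appears in Elliott and Golub [8]. With constant coefficients and exponential or linear utilities, the Principal's problem then reduces to the choice of a graph and a linear contract (Theorem 4.1).

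Our main result, Theorem 5.1, answers b. for a risk-neutral Principal and Agents with identical exponential preferences who share one common shock. In the table, $\gamma T$ is the risk premium that one Agent would receive without the common shock.

**Table 1.** *The model of Section 5.*

| Coalitions | Organization | Total loss relative to Nash |
|---|---|---|
| $k\le\log_2N-C$ | a ring of $k+1$ hierarchies is optimal up to $\gamma T\,O(\ln(k+1))$ | $\gamma T\,(k\ln2+O(\ln(k+1)))$ |
| $k\ge\log_2N+C\ln\ln N$ | every optimal contract is a hierarchy | $\gamma T\,(\ln N+O(1))$ |

Thus resisting coalitions of logarithmic size costs exactly as much as resisting all of them, and it forces the Principal to rank even identical Agents. Ishiguro [16] showed that discriminating between identical Agents can prevent collusion. Hierarchies also appear in the different, peer-monitoring model of Ichihashi, Li and Zou [15]. We know of no earlier threshold of the present kind.

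The proof leads to an extremal problem on directed graphs without short cycles, whose objective resembles the sum of the reciprocals of the out-degrees. The ring in Table 1 and its constant $\ln2$ are due to Hompe [14]. Aharoni, Berger, Chudnovsky, Guo and Zerbib [1] bound the length of a shortest cycle by twice that sum, for graphs without sinks. In our problem sinks are allowed, and we must identify the minimizers exactly (Theorem 5.2). We do so by showing that almost every walk is determined by its set of vertices, and then counting walks.

The paper is organized as follows. Section 2 describes the Economy and Section 3 characterizes the equilibria that resist coalitions. Section 4 treats the problem of the Principal and Section 5 the model with a common shock. Two technical lemmas are proved in Appendix A, and the extremal theorem in Appendix B.

## 2 The Economy

A Principal (*she*) hires $N$ Agents (*he*) until a horizon $T>0$. Let $W$ be a $d$-dimensional Brownian motion on $(\Omega,\mathcal F,\mathbb P)$, with augmented filtration $(\mathcal F_t)$. The output is
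$$X_t=\int_0^t\Sigma(s,X_s)\,dW_s,$$
where $\Sigma$ is bounded and invertible, and this equation is assumed to have a unique strong solution. We write $\mathcal L$ for the set of random variables $\zeta$ such that $\mathbb E[e^{q|\zeta|}]<\infty$ for all $q>0$.

### 2.1 Efforts of the Agents

Agent $i$ chooses an effort $a^i$ with values in the whole space $\mathbb R^{d_i}$, and $a=(a^1,\dots,a^N)$. The following assumption holds throughout.

**Assumption 2.1.** The $\mathbb R^d$-valued map $b(t,x,a)$ is Borel and $C^1$ in $a$, and $b(\cdot,\cdot,0)$ and $\nabla_ab$ are bounded. Each cost $c^i(t,x,a^i)$ is Borel, and is $C^1$ and strictly convex in $a^i$. For some $p\ge2$ and $C>0$,
$$0\le c^i(t,x,a^i)\le C(1+|x|+|a^i|^p).$$

A progressively measurable process $a$ is *admissible* if $\int_0^T|a_t|^pdt\in\mathcal L$. It defines
$$\frac{d\mathbb P^a}{d\mathbb P}=\mathcal E\Big(\int_0^\cdot b(t,X_t,a_t)\cdot dW_t\Big)_T,\qquad W^a=W-\int_0^\cdot b(t,X_t,a_t)\,dt .$$
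By Novikov's criterion, $\mathbb P^a$ is a probability. Under it, $W^a$ is a Brownian motion and $X$ has drift $\Sigma b$. The density and its inverse have moments of all orders. Hence neither $\mathcal L$ nor the property of having all moments depends on which $\mathbb P^a$ is used. Moreover $\int_0^Tc^i(t,X_t,a_t^i)dt\in\mathcal L$.

### 2.2 Contracts, Nash equilibria and coalitions

A contract is an $\mathcal F_T$-measurable vector $\xi=(\xi^i)$. As in [18], the reward of Agent $i$ is $\zeta^i=U_i(\xi^i)+\Gamma_i(X_T)$, for given Borel functions $U_i$ and $\Gamma_i$. The contract is *admissible* if every $\zeta^i$ belongs to $\mathcal L$. All contracts and efforts below are admissible.

Given $R_i\ge0$, put $u_i(y)=(1-e^{-R_iy})/R_i$, with $u_i(y)=y$ if $R_i=0$. The utility of Agent $i$ is
$$J_i(\xi,a)=\mathbb E^a\Big[u_i\Big(\zeta^i-\int_0^Tc^i(t,X_t,a^i_t)\,dt\Big)\Big].$$
This covers separable utilities, as in [18], and exponential utilities, as in [7].

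**Definition 2.1.** A *deviation* of a nonempty coalition $S$ from $a$ is an effort $\alpha$ with $\alpha^j=a^j$ for all $j\notin S$. The effort $a$ is a *$k$-strong equilibrium* for $\xi$ if no coalition $S$ with $|S|\le k$ has a deviation $\alpha$ such that $J_i(\xi,\alpha)>J_i(\xi,a)$ for all $i\in S$.

For $k=1$ this is a Nash equilibrium. Members of a coalition do not exchange money.

## 3 Coalitions and cycles

All graphs are directed and have no loops, and two opposite arcs form a cycle of length two. We write $\mathcal D_k$ for the set of graphs on $\{1,\dots,N\}$ with no directed cycle of length at most $k$. A *hierarchy* is a graph whose vertices can be numbered so that $i\to j$ if and only if $j<i$. The acyclic graphs are exactly the subgraphs of hierarchies.

### 3.1 The exposure graph

Fix $(\xi,a)$ and define the certainty equivalent $Y^i$ by
$$u_i(Y^i_t)=\mathbb E^a\Big[u_i\Big(\zeta^i-\int_0^Tc^i(s,X_s,a^i_s)\,ds\Big)\,\Big|\,\mathcal F_t\Big].$$
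Martingale representation under $\mathbb P^a$ and Itô's formula give a process $Z^i$ such that
$$du_i(Y^i_t)=e^{-R_iY^i_t}Z^i_t\cdot dW^a_t,\qquad dY^i_t=\frac{R_i}2|Z^i_t|^2dt+Z^i_t\cdot dW^a_t.\tag{3.1}$$
Write $\beta^j_t=\nabla_{a^j}b(t,X_t,a_t)\in\mathbb R^{d\times d_j}$ and $\nabla c^i_t=\nabla_{a^i}c^i(t,X_t,a^i_t)$.

**Definition 3.1.** The *exposure graph* $D_{\xi,a}$ has an arc $i\to j$, for $i\ne j$, if $(\beta^j)^\top Z^i$ is nonzero on a set of positive $dt\otimes d\mathbb P$ measure.

The next lemma is proved in Appendix A.

**Lemma 3.1.** For every bounded progressively measurable $h=(h^1,\dots,h^N)$,
$$\frac d{d\varepsilon}J_i(\xi,a+\varepsilon h)\Big|_{\varepsilon=0}=\mathbb E^a\int_0^Te^{-R_iY^i_t}\Big(\sum_{j=1}^NZ^i_t\cdot\beta^j_th^j_t-\nabla c^i_t\cdot h^i_t\Big)dt .$$

In particular, every Nash equilibrium satisfies
$$(\beta^i)^\top Z^i=\nabla c^i\quad dt\otimes d\mathbb P\text{-a.e.},\qquad1\le i\le N.\tag{3.2}$$

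### 3.2 Characterization of strong equilibria

**Theorem 3.1.** Let Assumption 2.1 hold and let $k\ge1$.

(i) If $a$ is a $k$-strong equilibrium for $\xi$, then (3.2) holds and $D_{\xi,a}\in\mathcal D_k$.

(ii) Suppose that $b$ is affine in $a$, that (3.2) holds and that $D_{\xi,a}\in\mathcal D_k$. Then every deviation $\alpha\ne a$ of a coalition of size at most $k$ makes one of its members strictly worse off. Hence $a$ is $k$-strong, and is Pareto optimal for each such coalition given the efforts of the other Agents.

*Proof.* (i) The effort $a$ is a Nash equilibrium, so (3.2) holds. Suppose that a shortest cycle $i_1\to\dots\to i_\ell\to i_{\ell+1}=i_1$ of $D_{\xi,a}$ has length $\ell\le k$. There is no other arc between its vertices, since such an arc would give a shorter cycle. Set
$$y^r=(\beta^{i_{r+1}})^\top Z^{i_r},\qquad h^{i_{r+1}}=\frac{y^r}{1+|y^r|},\qquad1\le r\le\ell,$$
and $h^j=0$ outside the cycle.

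Apply Lemma 3.1 to Agent $i_r$. The terms containing his own effort cancel by (3.2). The only other member to whom he is exposed is $i_{r+1}$. His derivative is therefore
$$\mathbb E^a\int_0^Te^{-R_{i_r}Y^{i_r}_t}\frac{|y^r_t|^2}{1+|y^r_t|}\,dt>0 .$$
For small $\varepsilon>0$, all members of the cycle gain from $a+\varepsilon h$, a contradiction.

(ii) The Agents $j$ with $\alpha^j\neq a^j$ form a nonempty set of size at most $k$, which contains no cycle. One of them, say $i$, has no arc to any of the others. Let $\Delta b$ and $\Delta c$ be the changes in $b$ and $c^i$ when $a$ is replaced by $\alpha$. Since $b$ is affine, (3.2) and convexity give
$$Z^i\cdot\Delta b=\sum_jZ^i\cdot\beta^j(\alpha^j-a^j)=\nabla c^i\cdot(\alpha^i-a^i)\le\Delta c .$$
The inequality is strict wherever $\alpha^i\ne a^i$.

Put $\widehat Y_t=Y^i_t-\int_0^t\Delta c_s\,ds$. By (3.1),
$$du_i(\widehat Y_t)=e^{-R_i\widehat Y_t}\big[(Z^i_t\cdot\Delta b_t-\Delta c_t)\,dt+Z^i_t\cdot dW^\alpha_t\big].$$
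Both $\exp(R_i\int_0^T|\Delta c_t|dt)$ and $\int_0^T|e^{-R_iY^i_t}Z^i_t|^2dt$ have all moments, the latter by the Burkholder–Davis–Gundy inequality. So the stochastic integral is a $\mathbb P^\alpha$-martingale, and
$$J_i(\xi,\alpha)=\mathbb E^\alpha[u_i(\widehat Y_T)]<u_i(Y^i_0)=J_i(\xi,a).\qquad\square$$

For $k=N$, part (i) gives a single ranking, valid for almost all dates and states, in which an Agent can be exposed only to his predecessors.

**Remark 3.1.** Suppose that $N\ge2$, that (3.2) holds and that $D_{\xi,a}$ is a hierarchy. Only the last Agent is exposed to the last but one. By Lemma 3.1, $a$ does not maximize $\sum_i\lambda_iJ_i$ for any positive weights $\lambda_i$. For an affine drift, $a$ is therefore a Pareto optimum that the scalarization used in [18] does not reach.

## 4 The problem of the Principal

In this section $\Sigma$ is constant, $b(a)=\sum_j\beta^ja^j$ with constant matrices $\beta^j$, and $c^i$ depends only on $a^i$. We take $U_i(y)=y$ and $\Gamma_i(x)=\Gamma_i\cdot x$. The Principal has constant absolute risk aversion $R_P\ge0$, and her wealth is
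$$\mathbf 1\cdot X_T-\sum_i\xi^i=\pi\cdot W_T-\sum_i\zeta^i,\qquad\pi=\Sigma^\top\Big(\mathbf 1+\sum_i\Gamma_i\Big).$$
Let $\mathcal V_k$ be the supremum of her certainty equivalent over all pairs $(\xi,a)$ such that $a$ is $k$-strong for $\xi$ and $Y^i_0\ge y^i_0$ for all $i$. The numbers $y^i_0$ are the reservation levels.

For a graph $D$, let $\mathcal Z(D)$ be the set of vectors $(a,z)$ such that
$$(\beta^i)^\top z^i=\nabla c^i(a^i)\ \text{ for all }i,\qquad(\beta^j)^\top z^i=0\ \text{ if }j\ne i\text{ and }i\not\to j .$$
With the convention $\sup\emptyset=-\infty$, define $g(D)=\sup_{\mathcal Z(D)}\mathcal H$, where
$$\mathcal H(a,z)=\pi\cdot b(a)-\sum_i\Big(c^i(a^i)+\frac{R_i}2|z^i|^2\Big)-\frac{R_P}2\Big|\pi-\sum_iz^i\Big|^2 .$$

**Theorem 4.1.** Under the assumptions of this section,
$$\mathcal V_k=T\max_{D\in\mathcal D_k}g(D)-\sum_iy^i_0,$$
and the same value is obtained with constant efforts and contracts affine in $X_T$. If $(\xi,a)$ is optimal, then $D_{\xi,a}$ maximizes $g$ on $\mathcal D_k$, and $(a_t,Z_t)$ maximizes $\mathcal H$ on $\mathcal Z(D_{\xi,a})$ almost everywhere.

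*Proof.* We combine Theorem 3.1 with the verification argument of [12, 7]. Let $(\xi,a)$ be feasible and $D=D_{\xi,a}$. Then $D\in\mathcal D_k$ and $(a_t,Z_t)\in\mathcal Z(D)$ almost everywhere. By (3.1), the wealth of the Principal equals
$$-\sum_iY^i_0+\int_0^T\mathcal H(a_t,Z_t)\,dt+Q_T+\frac{R_P}2\langle Q\rangle_T,\qquad Q=\int_0^\cdot\Big(\pi-\sum_iZ^i_t\Big)\cdot dW^a_t .$$
By (3.1) and Jensen's inequality,
$$\int_0^tZ^i_s\cdot dW^a_s\le Y^i_t-Y^i_0\le\mathbb E^a[Y^i_T\mid\mathcal F_t]-Y^i_0 .$$
Doob's inequality then shows that $\sup_t(-Q_t)\in\mathcal L$. Consequently $Q$ is a supermartingale and $\mathcal E(-R_PQ)$ is a martingale.

Use the first fact if $R_P=0$ and the second if $R_P>0$. In both cases the certainty equivalent of the Principal is at most $Tg(D)-\sum_iy^i_0$. Equality requires $\mathcal H(a_t,Z_t)=g(D)$ almost everywhere.

Conversely, take $D\in\mathcal D_k$ and $(a,z)\in\mathcal Z(D)$, and set
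$$\xi^i=y^i_0+T\Big(c^i(a^i)+\frac{R_i}2|z^i|^2-z^i\cdot b(a)\Big)+z^i\cdot\Sigma^{-1}X_T-\Gamma_i\cdot X_T.\tag{4.1}$$
For the constant effort $a$ we get $Y^i_0=y^i_0$ and $Z^i=z^i$. The exposure graph is contained in $D$, so $a$ is $k$-strong by Theorem 3.1. The Principal obtains $T\mathcal H(a,z)-\sum_iy^i_0$. $\square$

**Remark 4.1.** In the example of [18, Section 5], there are two risk-neutral Agents, $\pi=(1,1)^\top$ and $\beta^1=-\beta^2=\mathrm{diag}(1,-1)$. For $k=2$ one of the two arcs must be absent, so one Agent has $z^i=0$ and does not work. Writing $\kappa^{ij}$ for the cost coefficients of that example,
$$\max_{\mathcal D_2}g=\max\Big\{\frac1{2\kappa^{11}}+\frac1{2\kappa^{21}},\ \frac1{2\kappa^{22}}+\frac1{2\kappa^{12}}\Big\}.$$
These are the two values found in [18] when the Planner puts all the weight on one Agent.

## 5 Application to a large firm with a common shock

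### 5.1 The model and the main result

We keep the setting of Section 4, with $d=N$, $R_P=0$, $\Gamma_i=0$, $R_i=R>0$ and $c^i=c$. Efforts are scalar, the drift of $X^i$ is $a^i$, and
$$\Sigma\Sigma^\top=\sigma^2\mathrm{Id}+\nu\nu^\top,\qquad m_i:=\nu_i^2/\sigma^2\in[1/M,M],$$
for some $\sigma>0$ and $M\ge1$. Each output thus has its own noise, of volatility $\sigma$, and a loading $\nu_i$ on an unobserved common shock.

**Assumption 5.1.** In addition to Assumption 2.1, $c$ is $C^2$, $c(0)=c'(0)=0$, $c''>0$ on $(0,\infty)$, and $(c')^2$ is convex on $[0,\infty)$.

This covers the costs $\kappa|a|^p$ with $\kappa>0$ and $p\ge2$. For $x\ge0$, put
$$\chi(a)=\frac{R\sigma^2}2c'(a)^2,\qquad\varphi(x)=\max_{a\in\mathbb R}\{a-c(a)-(1+x)\chi(a)\}.$$
The maximizer $a_x$ is unique and positive, by Lemma 5.1 below. We set $\gamma=\chi(a_0)$. This is the risk premium of one Agent per unit of time when there is no common shock.

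**Theorem 5.1.** In this model, under Assumption 5.1, an optimal pair exists for every $N$ and $k$. There is a constant $C$, depending only on $c,R,\sigma,M$, such that the following holds for all $N\ge3$ and $k\ge1$.

(i) If $k\ge\log_2N+C\ln\ln N$, then $\mathcal V_k=\mathcal V_N$ and the exposure graph of every optimal pair is a hierarchy. The efforts are constant and, after renumbering the Agents,
$$\xi^i=\mathrm{const}_i+c'(a^i)\Bigg(X^i_T-\nu_i\,\frac{\sum_{j<i}\nu_jX^j_T}{\sigma^2+\sum_{j<i}\nu_j^2}\Bigg).\tag{5.1}$$

(ii) If $k\le\log_2N-C$, then $\mathcal V_k>\mathcal V_N$ and the exposure graph of every optimal pair contains a cycle.

(iii) With $\Lambda=\min\{\ln N,\,k\ln2\}$,
$$\Big|\frac{\mathcal V_1-\mathcal V_k}{\gamma T}-\Lambda\Big|\le C\ln(2+\Lambda),\qquad\Big|\frac{\mathcal V_1-\mathcal V_N}{\gamma T}-\ln N\Big|\le C .$$

**Interpretations.**

- In (5.1), each Agent is paid on the part of his output that the outputs of his predecessors do not predict. The wages are independent random variables, although the outputs are correlated.
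- When all the $\nu_i$ are equal, the Agents are identical. Above the threshold, no optimal contract treats two of them alike.
- The absence of side payments matters. By Lemma 3.1 and (3.2), an arc $i\to j$ allows these two Agents to increase $Y_0^i+Y_0^j$. If they could share this gain through a constant transfer, the exposure graph would have to be empty. By (5.3) below, the loss would then be of order $N$ instead of $\ln N$.

### 5.2 Reduction to an extremal problem

Define $F(x)=(\varphi(0)-\varphi(x))/\gamma$. The following lemma is proved in Appendix A.

**Lemma 5.1.** The maximizer $a_x$ exists, is unique and is positive. The function $F$ is strictly increasing, and for some $A\ge1$,
$$\frac x{1+Ax}\le F(x)\le x,\qquad0\le x\le M.\tag{5.2}$$

Write $D(i)=\{j:i\to j\}$ and $m(S)=\sum_{j\in S}m_j$. Put $z^i=\Sigma^\top y^i$. The constraints defining $\mathcal Z(D)$ become $y^i_i=c'(a^i)$, and $y^i_j=0$ for $j\notin D(i)\cup\{i\}$.

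For fixed $a^i$, the quantity $|z^i|^2=\sigma^2|y^i|^2+(\nu\cdot y^i)^2$ has the unique minimizer
$$y^i_j=-c'(a^i)\,\frac{\nu_i\nu_j}{\sigma^2+\sum_{l\in D(i)}\nu_l^2},\qquad j\in D(i).$$
Its minimum is $\sigma^2c'(a^i)^2\big(1+\frac{m_i}{1+m(D(i))}\big)$. Hence $\mathcal H$ has a unique maximizer on $\mathcal Z(D)$, and
$$g(D)=N\varphi(0)-\gamma\,\Phi(D),\qquad\Phi(D):=\sum_{i=1}^NF\Big(\frac{m_i}{1+m(D(i))}\Big).\tag{5.3}$$
The Principal therefore minimizes $\Phi$ on $\mathcal D_k$. The main step is the following result, proved in Appendix B.

**Theorem 5.2.** Let $F$ be strictly increasing on $[0,M]$ and satisfy (5.2). There is a constant $C_0=C_0(A,M)$ with the following property. For all $N,k\ge1$ and all weights $m_i\in[1/M,M]$, every minimizer $D$ of $\Phi$ on $\mathcal D_k$ either is a hierarchy or satisfies
$$\Phi(D)\ge k\ln2-C_0\ln(k+1).$$

We also need the cost of a hierarchical block. Set $\theta=AM$ and $A_1=(\theta+M)(1+\theta)$. Write $\Phi_V$ for the contribution of a set $V$ of vertices to $\Phi$.

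**Lemma 5.2.** Let $U$ and $V$ be disjoint, with $V$ ordered. Suppose that each $v\in V$ has arcs exactly to the vertices of $U$ and to its predecessors in $V$. With $\delta=1+\theta+m(U)$,
$$0\le\Phi_V-\ln\Big(1+\frac{m(V)}\delta\Big)\le A_1\Big(\frac1\delta-\frac1{\delta+m(V)}\Big).$$

*Proof.* For $0<m\le M$ and $y\ge1$, (5.2) gives
$$\ln\Big(1+\frac m{y+\theta}\Big)\le\frac m{y+\theta}\le F\Big(\frac my\Big)\le\frac my.\tag{5.4}$$
The logarithm is at least $m/(y+\theta+m)$. The two ends of (5.4) thus differ by at most
$$\frac{m(\theta+m)}{y(y+\theta+m)}\le A_1\Big(\frac1{y+\theta}-\frac1{y+\theta+m}\Big).$$
Take $m=m_v$ and $y=1+m(D(v))$, and sum over $v\in V$. Both the logarithms and the error terms telescope. $\square$

### 5.3 Proof of Theorem 5.1

Optimal pairs exist by (4.1) and (5.3). Let $\Phi_k^*=\min_{\mathcal D_k}\Phi$. By Theorem 4.1,
$$\mathcal V_1-\mathcal V_k=\gamma T(\Phi^*_k-\Phi^*_1),$$
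and the exposure graph of any optimal pair attains $\Phi_k^*$. The constants below depend only on $A$ and $M$. We first evaluate three kinds of graphs.

*The complete graph.* It belongs to $\mathcal D_1$ and satisfies $1+m(D(i))\ge\sum_jm_j/M$. Hence $0\le\Phi_1^*\le M$.

*Hierarchies.* Lemma 5.2 with $U=\emptyset$ gives $|\Phi(D)-\ln N|\le C_1$ for every hierarchy $D$. Adding arcs decreases $\Phi$, so $|\Phi^*_N-\ln N|\le C_1$. Also $\Phi_k^*\le\Phi_N^*$ for every $k$.

*Rings*, following [14]. Suppose that $N\ge2M^2(k+1)^2$. Form $k+1$ blocks by placing the vertices one at a time in a currently lightest block. The masses of the blocks differ by at most $M$, and each is at least $M(k+1)$. Arrange the blocks in a circle and order each of them. Give each vertex arcs to the whole preceding block and to its predecessors in its own block.

Every cycle visits all the blocks, so this graph belongs to $\mathcal D_k$. By Lemma 5.2, each block contributes at most $\ln(2+\frac1{k+1})+\frac{A_1}{k+1}$. Hence
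$$\Phi^*_k\le k\ln2+C_2.\tag{5.5}$$
If instead $N<2M^2(k+1)^2$, a hierarchy gives (5.5), after enlarging $C_2$.

(i) If $C$ is large enough, $N\ge3$ and $k\ge\log_2N+C\ln\ln N$, then
$$k\ln2-C_0\ln(k+1)>\ln N+C_1\ge\Phi_k^*.$$
By Theorem 5.2, every minimizer is a hierarchy, so $\mathcal V_k=\mathcal V_N$. For an optimal pair, Theorem 4.1 shows that $(a_t,Z_t)$ is the unique maximizer computed in Section 5.2. Formula (5.1) follows from (3.1).

(ii) If $C\ln2>C_1+C_2$, then (5.5) gives $\Phi^*_k<\ln N-C_1\le\Phi^*_N$. No acyclic graph is then a minimizer.

(iii) The second estimate follows from the bounds on $\Phi_1^*$ and $\Phi_N^*$. For the first, we already have $\Phi^*_k\le\Lambda+\max\{C_1,C_2\}$.

If some minimizer is a hierarchy, then $\Phi^*_k\ge\Lambda-C_1$. Otherwise $\Phi^*_k\ge k\ln2-C_0\ln(k+1)$. Together with the upper bound, this forces $k\le C_3(1+\Lambda)$, and so $\Phi^*_k\ge\Lambda-C_4\ln(2+\Lambda)$. $\square$

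## 6 Conclusion

With unconstrained efforts, an affine drift and no side payments, a Nash equilibrium resists coalitions of size at most $k$ exactly when its exposure graph has no cycle of length at most $k$. In the common-shock model of Section 5, this restriction makes hierarchies optimal at a threshold located between $\log_2N-C$ and $\log_2N+C\ln\ln N$.

Several questions remain. We do not know whether the width of this window is bounded. Below the threshold, we have determined the value up to a logarithmic error, but not the optimal graphs. Finally, Theorem 4.1 applies to several common shocks and to Agents with different preferences, but we have not solved the corresponding extremal problems.

## Appendix A. Technical proofs of Sections 3 and 5

*Proof of Lemma 3.1.* Write $J_i(\xi,a+\varepsilon h)=\mathbb E^a[L^\varepsilon_T\,u_i(G^\varepsilon)]$, where
$$L^\varepsilon=\mathcal E\Big(\int_0^\cdot\Delta^\varepsilon_t\cdot dW^a_t\Big),\qquad G^\varepsilon=\zeta^i-\int_0^Tc^i(t,X_t,a^i_t+\varepsilon h^i_t)\,dt,$$
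and $\Delta^\varepsilon_t=b(t,X_t,a_t+\varepsilon h_t)-b(t,X_t,a_t)$.

The quotient $\Delta^\varepsilon/\varepsilon$ is uniformly bounded and converges pointwise to $\sum_j\beta^jh^j$. Since $L^\varepsilon_T-1=\int_0^TL^\varepsilon_t\Delta^\varepsilon_t\cdot dW_t^a$, Itô's isometry gives
$$\frac{L^\varepsilon_T-1}\varepsilon\longrightarrow\int_0^T\sum_j\beta^j_th^j_t\cdot dW^a_t\quad\text{in }L^2(\mathbb P^a).$$
For $|\varepsilon|\le1$, convexity and nonnegativity of $c^i$ give $|G^\varepsilon-G^0|\le|\varepsilon|\,\Xi$, where
$$\Xi=\int_0^T\big(c^i(t,X_t,a^i_t+h^i_t)+c^i(t,X_t,a^i_t-h^i_t)\big)\,dt\in\mathcal L .$$
By dominated convergence, with bound $\Xi e^{R_i(|G^0|+\Xi)}$,
$$\frac{u_i(G^\varepsilon)-u_i(G^0)}\varepsilon\longrightarrow-e^{-R_iY^i_T}\int_0^T\nabla c^i_t\cdot h^i_t\,dt\quad\text{in }L^2(\mathbb P^a).$$
We may therefore differentiate the product under the expectation. Itô's isometry and (3.1) give the first term of the formula. The second follows because $e^{-R_iY^i}=1-R_iu_i(Y^i)$ is a $\mathbb P^a$-martingale. $\square$

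*Proof of Lemma 5.1.* Let $f_x(a)=a-c(a)-(1+x)\chi(a)$. This function is negative for $a<0$ and strictly concave on $[0,\infty)$, with $f_x(0)=0$ and $f_x'(0)=1$. Convexity of $(c')^2$ forces $c'(a)\to\infty$ as $a\to\infty$, so $f_x(a)\to-\infty$. Thus $a_x$ exists, is unique and is positive.

Since $\chi$ is increasing on $[0,\infty)$, $a_x$ is nonincreasing in $x$. For $x<x'$ we have $\varphi(x')<f_x(a_{x'})\le\varphi(x)$, so $F$ is strictly increasing. Also $\varphi(x)\ge f_x(a_0)=\varphi(0)-\gamma x$, so $F(x)\le x$.

On $[a_M,a_0]$ we have $c''\ge2\mu$ for some $\mu>0$, and $\chi$ is Lipschitz with some constant $L$. For $x\le M$ and $s=a_0-a_x$,
$$\varphi(x)=f_0(a_x)-x\chi(a_x)\le\varphi(0)-\mu s^2-\gamma x+Lxs\le\varphi(0)-\gamma x+\frac{L^2x^2}{4\mu}.$$
Hence $F(x)=x+O(x^2)$. It follows that $1/F(x)-1/x$ is bounded on $(0,M]$, which gives (5.2). $\square$

## Appendix B. Walks in graphs without short cycles

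### B.1 Notations and sorted sequences

In Sections B.1 to B.3, $D$ is a graph on a finite set $V$ with no cycle of length at most $k$, where $k\ge2$. We write $\operatorname{dist}(u,w)$ for the directed distance from $u$ to $w$. Given weights $x_v>0$, put
$$\psi=\sum_vx_v,\qquad\Pi=\prod_v(1+x_v)\le e^\psi,\qquad\eta=2^{-k}e^\psi .$$
Note that $\eta\ge2^{-k}$, and that $\eta\le1$ implies $\psi\le k\ln2$.

Let $E$ be a matrix such that
$$E_{uu}=0,\qquad0\le E_{uw}\le k^{\,1-\operatorname{dist}(u,w)}\quad(u\ne w).\tag{B.1}$$
The adjacency matrix of $D$ is one example. A *walk* is any nonempty finite sequence $\omega=(v_1,\dots,v_\ell)$ of vertices. Its *weight* is
$$x(\omega)\prod_{i<\ell}E_{v_iv_{i+1}},\qquad\text{where }x(\omega)=\prod_{i\le\ell}x_{v_i}.$$

Let $K_{uw}=\sqrt{x_u}\,E_{uw}\sqrt{x_w}$, and let $\rho$ be the spectral radius of $K$. We have $\operatorname{tr}K=0$, and the Frobenius norm satisfies $\|K\|_F\le\psi$. When $\rho<1$, put
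$$G=\sum_{n\ge1}K^n,\qquad H_{uw}=\sqrt{G_{uw}G_{wu}}.$$
The matrix $H$ is symmetric and $\|H\|_F^2=\operatorname{tr}G^2$.

We use the following device twice. Consider a family of sequences with nonnegative weights. Let $p(u,w)$ be their total weight, each sequence being counted once for every pair $i<j$ with $(v_i,v_j)=(u,w)$. For $u\ne w$, declare $u\prec w$ if $p(u,w)>p(w,u)$. Break ties so that exactly one of $u\prec w$ and $w\prec u$ holds. We never have $u\prec u$, and $\prec$ need not be transitive.

Call a sequence *sorted* if $v_i\prec v_j$ for all $i<j$. A sorted sequence has distinct entries and is determined by its set of entries. An unsorted sequence has a pair $i<j$ whose entries $(u,w)$ satisfy $p(u,w)\le p(w,u)$. Therefore
$$\text{total weight of the unsorted sequences}\ \le\ \sum_{u,w}\sqrt{p(u,w)\,p(w,u)}.\tag{B.2}$$

### B.2 Almost all walks are sorted

**Lemma B.1.** There is an absolute constant $k_0\ge11$ such that, if $k\ge k_0$ and $\eta\le k^{-8}$, then
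$$\rho<1,\qquad\operatorname{tr}G\le1,\qquad\operatorname{tr}G^2\le k^6\eta^2 .$$

*Proof.* **Step 1.** We show that if $\rho<1$, then
$$\operatorname{tr}G\le4k\eta^2+(\operatorname{tr}G^2)^{3/2}.\tag{B.3}$$
Fix $v$. The entry $G_{vv}$ is the sum, over all nonempty sequences $(v_1,\dots,v_\ell)$, of
$$x_vE_{vv_1}x_{v_1}\cdots x_{v_\ell}E_{v_\ell v}.$$
For this weighted family, $p(u,w)=G_{vu}G_{uw}G_{wv}$. Apply (B.2) and sum over $v$. The unsorted sequences contribute at most
$$\sum_{v,u,w}H_{vu}H_{uw}H_{wv}=\operatorname{tr}H^3\le\|H\|_F^3=(\operatorname{tr}G^2)^{3/2}.$$

For the sorted sequences, consider the layers $L_j=\{w:\operatorname{dist}(v,w)=j\}$ for $1\le j\le k$. Any closed route from $v$ along arcs of $D$ meets every layer. Indeed, the distance from $v$ increases by at most one along an arc, and a vertex with an arc to $v$ is at distance at least $k$ from $v$.

Now take a sequence of positive weight that misses $r$ layers. Replace each step of $(v,v_1,\dots,v_\ell,v)$ by a shortest path of $D$. The result meets every layer, so at least $r$ vertices have been inserted. By (B.1), the product of the entries of $E$ along the original steps is at most $k^{-r}$.

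Each set carries at most one sorted sequence. With $P_j=\prod_{w\in L_j}(1+x_w)$, the sorted part of $G_{vv}$ is therefore at most
$$x_v\prod_{w\notin L_1\cup\dots\cup L_k}(1+x_w)\ \prod_{j=1}^k\Big(P_j-1+\frac1k\Big).$$
We have $P_j-(1-\frac1k)\le P_j^2/(4(1-\frac1k))$ and $(1-\frac1k)^{-k}\le4$. The last display is thus at most $4x_v4^{-k}\Pi^2\le4x_v\eta^2$. Summing over $v$ and using $\psi\le k$ proves (B.3).

**Step 2.** We show that if $\rho<1$, $\operatorname{tr}G\le1$ and $k$ is large, then
$$\rho\le1-\frac1{9k^2},\qquad\operatorname{tr}G^2\le k^4\operatorname{tr}G+4^{-k}.\tag{B.4}$$
By Schur's inequality, the eigenvalues $\lambda$ of $K$ satisfy $\sum|\lambda|^2\le\|K\|_F^2\le k^2$. Since $\operatorname{tr}K=0$, we have $\operatorname{tr}G=\sum\lambda^2/(1-\lambda)$.

Each term of this sum has real part at least $-6|\lambda|^2$. If $|\lambda|\le\frac12$, its modulus is at most $2|\lambda|^2$. If $\frac12<|\lambda|<1$, its real part is $\operatorname{Re}(\frac1{1-\lambda}-1-\lambda)\ge-\frac32$.

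By the Perron–Frobenius theorem, $\rho$ is an eigenvalue. Hence $\rho^2/(1-\rho)\le1+6k^2$, and $1/(1-\rho)\le3+6k^2\le9k^2$.

Next, $\operatorname{tr}G^2=\sum_{n\ge2}(n-1)\operatorname{tr}K^n$ and $0\le\operatorname{tr}K^n\le k^2\rho^{n-2}$. The terms with $n\le k^4$ sum to at most $k^4\operatorname{tr}G$. The others sum to $O(k^8e^{-k^2/9})$, which is at most $4^{-k}$ for large $k$.

**Step 3.** For $0<t\le1$ with $t\rho<1$, let $\tau(t)=\sum_{n\ge1}t^n\operatorname{tr}K^n$. Steps 1 and 2 apply to the weights $tx$. Whenever $\tau=\tau(t)\le k^{-13}$, they give
$$\tau\le4k\eta^2+\sqrt2\,\big(k^6\tau^{3/2}+8^{-k}\big)\le5k\eta^2+\frac\tau2 .$$
In that case $\tau\le10k\eta^2<k^{-13}$. So $\tau$ never takes the value $k^{-13}$. As $\tau$ is continuous and $\tau(0+)=0$, we get $\tau\le10k\eta^2$ on its whole domain.

By (B.4), $t\rho\le1-1/(9k^2)$ throughout that domain. This is impossible if $\rho\ge1$. Hence $\rho<1$, and we may take $t=1$. We obtain $\operatorname{tr}G\le10k\eta^2\le1$ and $\operatorname{tr}G^2\le10k^5\eta^2+4^{-k}\le k^6\eta^2$. $\square$

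**Lemma B.2.** If $k\ge k_0$ and $\eta\le k^{-9}$, the total weight of all walks is finite. For the relation $\prec$ associated with this family, the unsorted walks have total weight at most $k^7\eta\,(\Pi-1)$.

*Proof.* Let $\mathcal W(t)=t\langle\sqrt x,(\mathrm{Id}-tK)^{-1}\sqrt x\rangle$ be the total weight of the walks for the vertex weights $tx$. Write $\mathcal W=\mathcal W(1)$, which is finite by Lemma B.1 and is at least $\psi$. Let $\bar\ell$ be the mean number of entries of a walk drawn in proportion to its weight.

We first bound $\bar\ell$, using a matrix form of Carleman's resolvent inequality [3]. Take $t=1+1/k$. Replacing $x$ by $tx$ multiplies $\eta$ by $e^{\psi/k}\le2$, so Lemma B.1 applies to $tx$. In particular,
$$\det(\mathrm{Id}-tK)=\exp\Big(-\sum_{n\ge1}\frac{t^n\operatorname{tr}K^n}n\Big)\ge e^{-1}.$$
Let $s_1\le s_2\le\cdots$ be the singular values of $\mathrm{Id}-tK$. Since $\operatorname{tr}K=0$, we have $\sum_j(s_j^2-1)=t^2\|K\|_F^2\le k^2$. Therefore
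$$e^{-2}\le\prod_js_j^2\le s_1^2\exp\Big(\sum_{j\ge2}(s_j^2-1)\Big)\le s_1^2\,e^{k^2+1}.$$
It follows that $\mathcal W(t)\le t\psi/s_1\le e^{k^2}\mathcal W$. Jensen's inequality gives $t^{\bar\ell}\le e^{k^2}$, so $\bar\ell\le2k^3$.

Put $l=(\mathrm{Id}+G)^\top\sqrt x$ and $r=(\mathrm{Id}+G)\sqrt x$. Cutting a walk at one or two marked positions gives
$$\sum_ul_ur_u=\bar\ell\,\mathcal W,\qquad p(u,w)=l_uG_{uw}r_w .$$
By (B.2), the Cauchy–Schwarz inequality and Lemma B.1, the unsorted walks weigh at most
$$\sum_{u,w}\sqrt{l_ur_u}\,H_{uw}\sqrt{l_wr_w}\le\bar\ell\,\mathcal W\,\|H\|_F\le2k^6\eta\,\mathcal W .$$
The sorted walks weigh at most $\Pi-1$, because each nonempty set carries at most one of them and $E_{uw}\le1$. As $2k^6\eta\le\frac12$, we get $\mathcal W\le2(\Pi-1)$. The result follows. $\square$

### B.3 Strongly connected graphs

Fix masses $m_v\ge1/M$ and a number $\delta>0$, and take
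$$x_v=\frac{m_v}{\delta+m(D(v))}.\tag{B.5}$$
For a hierarchy the product $\Pi$ telescopes, and $\Pi-1=m(V)/\delta$. The next lemma shows that a strongly connected graph does strictly worse when $\eta$ is small enough.

**Lemma B.3.** Let $D$ be strongly connected with at least two vertices, and let $x$ be given by (B.5). Assume that $k\ge k_0$ and $\eta\le k^{-9}$. For every integer $q$ with $1\le q\le k-1$,
$$\frac{m(V)}\delta\Big(1+\frac q{M\delta}\Big)\le(1+k^{q+7}\eta)(\Pi-1).$$

*Proof.* Every vertex $v$ lies on a cycle, so there are vertices at each distance $2,\dots,q+1$ from $v$. Choose one vertex $w$ at each of these distances, and call the $q$ pairs $(v,w)$ *shortcuts*. No shortcut is an arc. Set $E=1$ on arcs, $E=k^{-q}$ on shortcuts and $E=0$ elsewhere. Then (B.1) holds.

Let $\mathcal S$ be the sum of $x(\omega)$ over the walks whose steps are all arcs, except for at most one shortcut. The sorted ones contribute at most $\Pi-1$. For the others, $x(\omega)$ is at most $k^q$ times the weight of $\omega$. Lemma B.2 therefore gives
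$$\mathcal S\le(1+k^{q+7}\eta)(\Pi-1).$$

For a lower bound, let $y_v$ be the sum of $x(\omega)$ over the walks that start at $v$ and use only arcs. It is finite, and
$$y_v=x_v\Big(1+\sum_{w\in D(v)}y_w\Big).$$
The matrix of this system has spectral radius at most $\rho<1$, so the solution is unique. By (B.5), it is $y_v=m_v/\delta$. The walks without a shortcut thus contribute $m(V)/\delta$ to $\mathcal S$.

A walk with one shortcut splits uniquely into a walk along arcs, one of the $q$ shortcuts from its last vertex, and a second walk along arcs. Since $y_w\ge1/(M\delta)$ for all $w$, these walks contribute at least $\frac{m(V)}\delta\cdot\frac q{M\delta}$. $\square$

### B.4 Proof of Theorem 5.2

Put $A_2=e^{A_1}$, fix an integer $q>M(1+2A_2)$, and set
$$C_0=\max\{k_0,\ 1+\theta,\ q+10\}.$$
Let $D$ minimize $\Phi$ on $\mathcal D_k$. Suppose that $D$ is not a hierarchy and that
$$\Phi(D)<k\ln2-C_0\ln(k+1).\tag{B.6}$$
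Since $\Phi(D)>0$, this implies $k>C_0$.

Order the strongly connected components of $D$ so that every arc between two components points to the earlier one. Adding such an arc creates no cycle and strictly decreases $\Phi$. So all these arcs are already present. As $D$ is not a hierarchy, some component has at least two vertices. Let $V$ be the first such component, and let $U$ be the union of the earlier ones. Then $U$ is empty or induces a hierarchy.

Set $\delta=1+\theta+m(U)$. On the graph induced by $V$, take the weights
$$x_v=\frac{m_v}{\delta+m(D(v)\cap V)},$$
and define $\psi$, $\Pi$ and $\eta$ accordingly.

By (5.4), $\psi\le\Phi_V$. By Lemma 5.2, $\Phi_U\ge\ln(\delta/(1+\theta))$. Hence (B.6) gives
$$\delta\eta\le(1+\theta)\,2^{-k}e^{\Phi(D)}\le k^{1-C_0}\le k^{-q-9}.\tag{B.7}$$

Replace the graph induced by $V$ by a hierarchy. The new graph belongs to $\mathcal D_k$, and only $\Phi_V$ has changed. By minimality of $D$ and Lemma 5.2,
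$$\psi\le\Phi_V\le\ln\Big(1+\frac{m(V)}\delta\Big)+A_1s,\qquad s=\frac{m(V)}{\delta(\delta+m(V))}\le1 .$$
Since $\Pi\le e^\psi$ and $e^{A_1s}\le1+A_2s$, we obtain
$$\Pi-1\le\frac{m(V)}\delta\Big(1+\frac{A_2}\delta\Big).\tag{B.8}$$

By (B.7) and $\delta\ge1$, we have $\eta\le k^{-9}$ and $k^{q+7}\eta\le1/\delta$. So Lemma B.3 applies to the graph that $D$ induces on $V$. Together with (B.8), it gives
$$1+\frac q{M\delta}\le\Big(1+\frac1\delta\Big)\Big(1+\frac{A_2}\delta\Big)\le1+\frac{1+2A_2}\delta .$$
This contradicts the choice of $q$. $\square$
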